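# Stored Vectors and the Order of Convergence in Unconstrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex function of $N$ variables with Lipschitz Hessian is to be minimized, in exact arithmetic, by a method whose trial points are linear combinations of $s$ stored vectors. For $s$ between an absolute constant and $N$, the best R-order $\rho$ per evaluation of the function and its gradient is shown to satisfy $C_1s/\ln s\le\rho^N\le C_2s(\ln s)^2$. The first inequality comes from a globally convergent cyclic algorithm which has no line search and stores $O(sN)$ numbers. The second holds for every method of this kind, even one that is randomized and chooses its coefficients from the whole history.

**Introduction.** Bass [1] gave a stable variable metric algorithm which works in cycles of $N$ steps and needs no line search. He measured its cost in evaluations, and named as its chief drawback the extra $N\times N$ matrices it must keep. Conjugate gradient and limited memory methods [2], [3] keep a few vectors instead. The choice between the two families raises a basic question: how much speed of convergence does storage buy?

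If $\rho$ is the R-order per gradient evaluation, then $N$ evaluations multiply the number of correct digits by $\rho^N$. Restarted conjugate gradient methods double the digits every $N$ iterations [4]. The secant method, with steps in general position, has as its order the positive root of $t^{N+1}=t^N+1$ [5], for which $\rho^N\sim N/\ln N$. Reusing a difference Hessian gives the same value of $\rho^N$ up to a constant factor [6]. Both of these methods store a full matrix. We know of no earlier method with $o(N^2)$ storage for which $\rho^N$ has been shown to be unbounded, and of no proof that limiting the stored vectors must lower the order. The memory lower bounds of [7]–[9] count bits, and concern nonsmooth minimization or feasibility problems.

In this paper we show that the best order with $s$ stored vectors satisfies

$$\ln\rho=\frac{\ln s+O(\ln\ln s)}{N}.$$

Thus $N^\alpha$ vectors, $0<\alpha\le1$, buy asymptotically the fraction $\alpha$ of the efficiency $\ln\rho$ of the secant method, and no more. The full efficiency is already reached with $N/\ln N$ vectors.

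The algorithm combines Hessian reuse [6] with the Lanczos process for successive right-hand sides [10]. It recovers discarded Lanczos vectors by a device related to [11] and [12]. A similar exchange of vectors for matrix products occurs in [13]. The proof that no method does better uses nested perturbations in the spirit of [14], Gaussian conditioning as in [15], and the rank of a noncommutative polynomial as in [16].

**Statement of the Problem.** Fix $0<\mu<\Lambda$. Let $\mathcal F$ be the class of functions on $\mathbb R^N$ whose Hessian is Lipschitz continuous and lies between $\mu I$ and $\Lambda I$. Write $g=\operatorname{grad}f$, let $x^*$ be the minimizer, and place the origin at the starting point. A prime denotes transposition.

*Definition.* An *$s$-vector method* keeps a subspace $R_t$ of dimension at most $s$, with $R_0$ chosen in advance. At time $t$ it evaluates $f$ and $g$ at a point $x_t\in R_t$. It then chooses a coordinate vector $e$ and a new subspace

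$$R_{t+1}\subset R_t+\operatorname{span}\{g(x_t),e\}.$$

Each choice may be any Borel function of the entire history and of a random seed.

The definition covers conjugate gradient methods, limited memory quasi-Newton methods with a scalar initial matrix, and unpreconditioned truncated Newton methods that use gradient differences. For $s=N$ it covers every method based on values of $f$ and $g$.

The *order* of a run is

$$\liminf_{t\to\infty}\ \bigl(\ln^+(1/\|x_t-x^*\|)\bigr)^{1/t}.$$

In the following theorems $s_0,C_1,C_2$ are positive absolute constants, and $s_0\le s\le N$.

**THEOREM 1.** *There is a deterministic $s$-vector method, without line searches and storing $O(sN)$ real numbers in all, which converges for every $f\in\mathcal F$ with an order $\rho$ satisfying $\rho^N\ge C_1s/\ln s$.*

**THEOREM 2.** *For every $s$-vector method there is an $f\in\mathcal F$ such that, with probability one,*

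$$\limsup_{t\to\infty}\ \bigl(\ln^+(1/\|x_t-x^*\|)\bigr)^{N/t}\le C_2s(\ln s)^2 .$$

*Both $\|x^*\|$ and the Lipschitz constant of the Hessian may be taken arbitrarily small.*

**Recovering an Orthonormal Basis From a Few of Its Vectors.** Let $H\ge\mu I$ be symmetric, and let $Q=[q_1,\dots,q_d]$ have orthonormal columns. The *remainder* of $q_j$ is the component of $Hq_j$ orthogonal to $q_1,\dots,q_j$.

Suppose the columns are divided into at most $J$ consecutive *chains*. Within a chain, $q_{j+1}$ is the normalized remainder of $q_j$. The last vector of each chain has a remainder of norm at most $\tau$.

Given $m\ge2$, *mark* the first and last vector of each chain, and every $q_j$ with $j\equiv0$ or $1\pmod m$. Let $U$ be the matrix of marked vectors, and let $T=Q'HQ$.

**LEMMA 1.** (1) *If $i<j-1$ and $q_i$ does not end a chain, then $T_{ij}=0$.*

(2) *For any vectors $c$ and $r$, each of $Qc$ and $Q'r$ can be computed from $U$ and $T$ with fewer than $m$ products with $H$. The only divisions are by norms of remainders inside chains.*

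(3) $\|HQT^{-1}Q'r-r\|\le\|r-QQ'r\|+\tau\sqrt J\,\|r\|/\mu.$

*Proof.* (1) In this case $Hq_i$ lies in the span of $q_1,\dots,q_{i+1}$.

(2) Let the depth of $q_j$ be the difference between $j$ and the largest marked index not exceeding $j$. The depth is less than $m$. We claim that

$$q_j=\sum_{t\le\operatorname{depth}(q_j)}H^tU\gamma_{jt},\tag{1}$$

with coefficient vectors $\gamma_{jt}$ determined by $T$. This is clear for marked vectors.

If $q_{j+1}$ is unmarked, then by (1) of the lemma $T_{j+1,j}q_{j+1}$ is a combination of $Hq_j$, $q_j$, $q_{j-1}$ and marked vectors. Here $q_{j-1}$, if it exists, is either marked or of smaller depth than $q_j$. Equation (1) follows by induction.

Now $Qc=\sum_tH^tU\sum_jc_j\gamma_{jt}$ is evaluated by Horner's rule. Also, $q_j'r=\sum_t\gamma_{jt}'U'H^tr$ is obtained for all $j$ from the single sequence $r,Hr,\dots,H^{m-1}r$.

(3) The matrix $HQ-QT=(I-QQ')HQ$ has at most $J$ nonzero columns, each of norm at most $\tau$. Since $T\ge\mu I$, the bound follows. ∎

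**Algorithm for Unconstrained Minimization.** Put

$$m=\lceil 8N/s\rceil,\qquad J=\lfloor s/(30\ln s)\rfloor ,$$

and take $s_0$ large enough that $J\ge2$. A cycle starts at a point $x$ with $\epsilon=\|g(x)\|$. Throughout the cycle, products with $H=\nabla^2f(x)$ are replaced by

$$Hv\approx\frac{\|v\|}{\delta}\Bigl[g\Bigl(x+\delta\frac{v}{\|v\|}\Bigr)-g(x)\Bigr],\qquad \delta=\epsilon^K,\tag{2}$$

where $K=K(N)$ is specified in Appendix I. The right side is taken to be zero when $v=0$. Only the marked columns of $Q$ and the two latest columns are stored.

Step (0) Evaluate $f$ and $g$ at $x=0$.

Step (1) Set $\epsilon=\|g(x)\|$ and $z=x$, and let $Q$ be empty. If $\epsilon\ge1$, go to Step (5).

Step (2) Set $r=g(z)/\|g(z)\|$. Compute $c=Q'r$ and $v=r-Qc$ by (2) of Lemma 1.

Step (3) If $\|v\|>\epsilon$ and $Q$ has fewer than $N$ columns, start a new chain with $v/\|v\|$. Extend it while the remainder has norm greater than $\epsilon$ and $Q$ has fewer than $N$ columns. Compute each remainder by subtracting only the components allowed by (1) of Lemma 1, and record these in the symmetric matrix $T$. If a chain was started, extend $c$ by $\|v\|$ followed by zeros.

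Step (4) Compute $p=QT^{-1}c$ by (2) of Lemma 1. Replace $z$ by $z-\|g(z)\|p$ and evaluate there. Unless this step has been executed $J$ times in the cycle, go to Step (2).

Step (5) Evaluate at $x-g(x)/\Lambda$. Replace $x$ by this point or by $z$, whichever gives the smaller value of $f$. Go to Step (1).

The system with matrix $T$ is solved by conjugate gradients, which requires no evaluations. If this meets a zero divisor, go to Step (5). If a zero gradient of $f$ is found, the method stays at that point.

**Properties of the Algorithm.** In this section $C$ denotes constants depending only on $N$ and $f$.

Property (1) *The algorithm is an $s$-vector method and stores $O(sN)$ numbers.*

*Proof.* It holds at most $2J+2N/m+1$ marked vectors and ten working vectors, which is at most $s$ in all. Every new vector is a combination of these and the latest gradient.

The matrix $T$ has $O(JN)$ nonzero entries. For each $j$, the array $(\gamma_{jt})_t$ has at most $ms=O(N)$ entries. These arrays can be regenerated in order from $T$, keeping only the last two. ∎

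Property (2) *A cycle uses at most $N(1+1/\ln s)$ evaluations.*

*Proof.* All executions of Step (3) together use at most $N$. The other steps use at most $J(3m+1)+1\le29JN/s\le N/\ln s$. ∎

Property (3) *Each cycle multiplies $f(x)-f(x^*)$ by at most $1-\mu/\Lambda$.*

This is the usual bound for the gradient step in Step (5). In particular, $\epsilon\to0$.

Property (4) *If $\epsilon$ is small enough, all points evaluated in the cycle are within $C\epsilon$ of $x^*$, and the next cycle starts with a gradient of norm at most $\epsilon^J$.*

*Proof.* By (3) of Lemma 1 and Appendix I, $\|Hp-r\|\le C\epsilon$ in each execution of Step (4). Hence $\|p\|\le2/\mu$.

If $\|g(z)\|\le\epsilon$, the step from $z$ stays within $C\epsilon$ of $x$, where the Hessian differs from $H$ by at most $C\epsilon$. The new gradient therefore has norm at most $C\epsilon\|g(z)\|$. After $J$ steps, $\|g(z)\|\le C\epsilon^{J+1}$.

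A point whose function value is at most $f(z)$ has a gradient of norm at most $(\Lambda/\mu)^{1/2}\|g(z)\|$. This gives the second assertion. The first follows from the same estimates and Eq. (2). ∎

By Properties (2)–(4),

$$\rho^N\ge J^{1/(1+1/\ln s)}\ge J/e ,$$

which proves Theorem 1.

**Polynomials in Several Matrices.** We turn to Theorem 2. The test function will have a slightly different random Hessian in each of a sequence of nested balls. A change of the Hessian in a direction $w$ not yet explored moves the minimizer along $G^{-1}w$, where $G$ is the Hessian. A short computation with few vectors can follow this motion only if $G^{-1}$ nearly agrees with a simple polynomial on the unexplored space. Since a method may return to earlier balls, the polynomial may involve several Hessians. The next two lemmas rule out such agreement. The standard facts used are collected in Appendix II.

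A real polynomial $P$ in noncommuting letters $A_0,\dots,A_\ell$ can be written uniquely as

$$P=\gamma+\sum_iA_i\,\partial_iP,\qquad\gamma\in\mathbb R .$$

Its *width* is the dimension of the smallest linear space which contains $1$ and $P$ and is closed under all the $\partial_i$. For polynomials of bounded degree, width at most $m$ is a rank condition on the coefficients, and so is preserved under limits.

For a subspace $V$ of $\mathbb R^N$, let $\Pi$ denote the orthogonal projection onto $V^\perp$.

**LEMMA 2.** *Let $\dim V^\perp\ge n\ge1$. Let $\mathcal A$ be the affine space of tuples of symmetric matrices $(A_0,\dots,A_\ell)$ with prescribed restrictions to $V$. Let $\alpha$ be real, let $P$ have width at most $m$, and suppose $(\alpha,P)\ne0$. Put $k=\lfloor n/(8m)\rfloor$. Then the tuples in $\mathcal A$ for which $A_0$ is positive definite and*

$$\operatorname{rank}\Pi(\alpha A_0^{-1}+P)\Pi\le n/4\tag{3}$$

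*form a set of codimension at least $kn/2$.*

*Proof.* We may suppose that the set is nonempty and $k\ge1$. Then $P\neq0$, because $\Pi A_0^{-1}\Pi$ has rank at least $n$.

Choose a basis $P_0=1,P_1,\dots,P_{h-1}$, $h\le m$, of the space defining the width, by successively extending bases of its parts of degree at most $0,1,2,\dots$. If $\alpha\ne0$, append $P_h=A_0P$, which has higher degree than the others. The $P_j$ are linearly independent, and each $\partial_iP_j$ is a combination of $P_0,\dots,P_{j-1}$.

Fix a subspace $W_0\subset V^\perp$ of dimension $\lfloor n/4\rfloor+km\le3n/8$. For a tuple in our set, the vectors $w\in W_0$ with $(\alpha A_0^{-1}+P)w\in V$ form a space of dimension at least $km$.

Start with $Z=V$, and do the following for $a=1,\dots,k$. Choose such a vector $w_a\notin Z$, which is possible because $\dim Z/V<km$. Adjoin $P_0w_a,\dots,P_{h-1}w_a$ to $Z$ in turn, stopping before the first one that already lies in $Z$. Let $h_a\ge1$ be the number adjoined.

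If $h_a<h$, put $\zeta_a=P_{h_a}w_a$. If $h_a=h$, then $Pw_a\notin V$, so $\alpha\ne0$. In that case put

$$\zeta_a=P_hw_a-\Gamma Pw_a+\alpha w_a,\qquad \Gamma=A_0Y(Y'A_0Y)^{-1}Y'A_0,$$

where the columns of $Y$ are a basis of $V$, and $\Gamma=0$ if $V=0$. The matrix $\Gamma$ is constant on $\mathcal A$. With $v=(\alpha A_0^{-1}+P)w_a\in V$ we have $\Gamma Pw_a=\Gamma v=A_0v$, whence $\zeta_a=0$. In both cases, for the final $Z$,

$$\zeta_a\in Z,\qquad a=1,\dots,k.\tag{4}$$

Now hold the $w_a$ and $h_a$ fixed. Let the tuple vary over the open subset of $\mathcal A$ on which the vectors $P_jw_a$, $j<h_a$, are independent modulo $V$, and let $Z$ be their span together with $V$. We show that the equations (4) have independent differentials.

The elements

$$\bigl((\partial_iP_j)w_a \bmod V\bigr)_{i=0}^{\ell}\in(Z/V)^{\ell+1},\qquad 1\le a\le k,\quad 1\le j\le h_a,$$

are linearly independent. Indeed, a relation with coefficients $\lambda_{aj}$ would give $\partial_i\sum_j\lambda_{aj}P_j=0$ for all $i$ and $a$. Each of these sums would then be a constant, and so every $\lambda_{aj}=0$.

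Consequently, for any $\xi_1,\dots,\xi_k\in Z^\perp$, there are linear maps $H_i:Z\to Z^\perp$, vanishing on $V$, with

$$\sum_iH_i(\partial_iP_j)w_a=\begin{cases}0,&1\le j<h_a,\\ \xi_a,&j=h_a.\end{cases}$$

Extend them to symmetric matrices. By induction on $j$, replacing each $A_i$ by $A_i+\tau H_i$ leaves $P_jw_a$ unchanged for $j<h_a$. It therefore leaves $Z$ unchanged and adds $\tau\xi_a$ to $\zeta_a$.

Hence (4) defines a submanifold of codimension $k\dim Z^\perp\ge k(n-km)\ge7kn/8$. The choice of the $w_a$ in $W_0$ involves at most $3kn/8$ parameters, and there are finitely many choices of the $h_a$. The lemma follows. ∎

**Subspaces Generated With Few Vectors.** From now on, put

$$n=\lceil N/\ln s\rceil,\qquad L=N-n,\qquad \sigma=s+1,\qquad \ell=2N,$$

$$m=\max\{1,\lfloor n^2/(300\sigma N)\rfloor\}.$$

For large $s_0$ we have $3\le n\le2N/\ln s\le N/2$. In this section we assume $m\ge2$.

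The *data* $\omega$ consist of symmetric matrices $A_0,\dots,A_\ell$ and vectors $a_1,\dots,a_\ell$. A *program* on $\omega$ first chooses an arbitrary $N\times\sigma$ matrix $X$ and $2\ell$ numbers $\theta_i,\phi_i$. These define

$$M_j=A_0+\sum_{i=1}^j\theta_iA_i,\qquad v_j=\sum_{i=1}^j\phi_ia_i,\qquad 0\le j\le\ell .$$

A *step* selects two of these matrices, $M$ and $\tilde M$, two of these vectors, $v$ and $\tilde v$, and a coordinate vector $e$. It then sets

$$y=[X,v,\tilde v]\kappa,\qquad z=(\lambda M+\tilde\lambda\tilde M)y,\qquad X\leftarrow[X,v,\tilde v,e,z]D.\tag{5}$$

Here $D$ is a $(\sigma+4)\times\sigma$ matrix, some $\sigma$ of whose rows form the identity matrix. We call $y$ the *probe* of the step.

The finitely many discrete choices make up the *type* of the program. A step has $5\sigma+4\le7\sigma$ real parameters. Any subspace of dimension at most $\sigma$ in the column space of $[X,v,\tilde v,e,z]$ can be retained in the new column space, since every $\sigma$-dimensional subspace of $\mathbb R^{\sigma+4}$ has a basis of the form $D$.

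A *formal program* performs (5) on polynomials instead of vectors. It starts with $X=0$, has $v=\tilde v=e=0$, and may add an arbitrary constant to each $z$. Let $\mathcal P$ be the set of polynomials which are linear combinations of the probes of a formal program with $m$ steps.

These probes lie in the span of $1,z_1,\dots,z_{m-1}$. This span is closed under the $\partial_i$, since $\partial_iz_t$ is a multiple of $y_t$. Thus members of $\mathcal P$ have width and degree at most $m$. Counting parameters gives

$$\dim\mathcal P\le(7\sigma+2)m+\ell\le3N .$$

For $I\le A_0\le3I$, define $\eta(\omega)$ as the infimum of the $(\lfloor n/4\rfloor+1)$th largest singular value of

$$\Pi(A_0^{-1}+P)\Pi .$$

The infimum is over all $P\in\mathcal P$ and all spaces $V$ spanned by the probes of a program on $\omega$ with at most $L$ steps.

**LEMMA 3.** *If $\omega$ is standard Gaussian, then for $0<u<1$,*

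$$\Pr\{I\le A_0\le3I,\ \eta(\omega)<u\}\le C/\ln(1/u),$$

*where $C$ depends only on $N$ and $s$.*

*Proof.* We first show that $\eta>0$ almost everywhere. Fix the dimension of $V$. Let $\mathcal X$ be the semialgebraic set of pairs $(\omega,V)$ arising from programs of at most $L$ steps. If $d$ is the dimension of the data space, then

$$\dim\overline{\mathcal X}=\dim\mathcal X\le d+\sigma N+7\sigma L+2\ell\le d+10\sigma N .$$

Call two pairs equivalent if they have the same $V$, the same vectors $a_i$, and the same restrictions of the $A_i$ to $V$. Each class is an affine space as in Lemma 2.

A program multiplies only its probes by matrices, so $\mathcal X$ is a union of classes. So is $\overline{\mathcal X}$. For if $(\omega_j,V_j)\to(\omega,V)$ and $H_iV=0$ with $H_i$ symmetric, we may add $\Pi_jH_i\Pi_j$ to the $i$th matrix of $\omega_j$ and pass to the limit.

Let $\mathcal Q$ be the closure of the set of normalized pairs $(1,P)/\|(1,P)\|$, $P\in\mathcal P$, using the Euclidean norm of the coefficients. It is compact and has dimension at most $3N$. Its members $(\alpha,P)$ are nonzero, and $P$ has width at most $m$.

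Call $(\omega,V)\in\overline{\mathcal X}$ *bad* if $A_0$ is positive definite and (3) holds for some $(\alpha,P)\in\mathcal Q$. Our choice of $m$ gives $kn/2\ge18\sigma N$ in Lemma 2. The bad pairs therefore have codimension at least $18\sigma N-3N$ in each class, and form a set of dimension at most

$$d+10\sigma N-18\sigma N+3N<d .$$

Hence almost no $\omega$ belongs to a bad pair. But if $\eta(\omega)=0$, then compactness and the inequality $\|(1,P)\|\ge1$ produce a bad pair $(\omega,V)$. Thus $\eta>0$ almost everywhere.

Since $\eta$ is semialgebraic, it satisfies a nontrivial polynomial equation $\Phi(\omega,\eta)=0$. After dividing by a power of $\eta$, we may assume that $\Phi(\omega,0)$ is not identically zero. Where $0<\eta\le1$, it follows that

$$|\Phi(\omega,0)|\le C\eta\,(1+\|\omega\|)^C .$$

The logarithm of the absolute value of a nonzero polynomial is integrable with respect to Gaussian measure. Hence so is $\ln^+(1/\eta)$, and Markov's inequality completes the proof. ∎

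**Test Problems.** After multiplying all functions by a constant, we may assume $\mu<2<\Lambda$. Put

$$\nu=\lceil L/m\rceil,\qquad\Theta=4\nu+5,\qquad r_p=r_0^{\Theta^p},$$

where $r_0>0$ is small. Constants $C$ may now depend on $N$, $s$ and $r_0$, but never on $p$.

Let $E_p$ and $u_p$, $p\ge0$, be independent standard Gaussian symmetric matrices and vectors. Define

$$G_p=2I+\sum_{j=0}^pr_j^2E_j,\qquad c_p=\sum_{j=0}^pr_j^3u_j,$$

and let $b_p=G_p(c_p-c_{p-1})$ for $p\ge1$. Let $\chi$ be a smooth radial function which is $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. Put $f_0(x)=\tfrac12(x-c_0)'G_0(x-c_0)$ and, for $p\ge1$,

$$f_p(x)=f_{p-1}(x)+\tfrac12r_p^2\,\chi(y/r_p)\,y'E_py-\chi(2y/r_p)\,b_p'y,\qquad y=x-c_{p-1}.\tag{6}$$

The correction vanishes outside the open ball $B_p$ of radius $2r_p$ about $c_{p-1}$.

Let $\Omega_p$ be the event that $\|E_j\|,\|u_j\|\le r_j^{-1/2}$ for all $j\le p$, and let $\Omega=\bigcap_p\Omega_p$. For small $r_0$, $\Omega$ has positive probability, and $I<G_p<3I$ on $\Omega_p$.

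On $\Omega$, the correction in (6) has second derivatives $O(r_p^{3/2})$ and third derivatives $O(r_p^{1/2})$, with constants depending only on $N$ and $\chi$. Hence $f=\lim f_p$ belongs to $\mathcal F$, and its minimizer is $x^*=\lim c_p$. Both $\|x^*\|$ and the Lipschitz constant of the Hessian tend to zero with $r_0$.

On $\Omega_p$, the ball $B_{p+1}$ lies within distance $r_p/2$ of $c_{p-1}$. By induction, $f_p$ is there a quadratic with Hessian $G_p$ and minimizer $c_p$. Differentiating (6) therefore gives, for $x\in B_j$,

$$\operatorname{grad}f_j(x)=M(x-c_{j-1})-\beta b_j+\gamma(x-c_{j-1}).\tag{7}$$

Here $\beta$ and $\gamma$ are scalars, and $M$ is a linear combination of $G_{j-1}$ and $G_j$. If $\beta\ne0$, then $M=G_j$. The first two terms of (7) can thus also be written as

$$M\bigl(x-c_{j-1}-\beta(c_j-c_{j-1})\bigr).\tag{8}$$

Run an $s$-vector method on $f$. Let $t_p$ be the first time at which $x_t\in B_p$, with $t_p=\infty$ if there is none.

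**LEMMA 4.** $\displaystyle\sum_p\Pr\{\Omega,\ t_p<\infty,\ t_{p+1}<t_p+L\}<\infty.$

*Proof.* Fix $p\ge2N$. Write $r,E,G,b$ for $r_p,E_p,G_p,b_p$, and put

$$y^*=c_p-c_{p-1}=G^{-1}b .$$

On $\Omega$, running the method on $f_p$ produces the same points up to and including $x_{t_{p+1}}$. We study this run, and in it the $L$ evaluations that begin at time $t_p$.

(1) *The evaluations form a program.* Assign a probe to each evaluated point $x$ as follows.

- If $x\in B_p$, the probe is $x-c_{p-1}$.
- If $x\in B_j\setminus B_{j+1}$ with $1\le j<p$, it is the vector multiplied by $M$ in (8).
- If $x\notin B_1$, it is $x-c_0$.

Each evaluation involves $G_j$ and $c_j$ for at most two indices $j<p$. Hence all indices involved lie in some set $\mathcal J=\{j_1>\dots>j_\ell\}\subset\{0,\dots,p-1\}$. There are at most $p^\ell$ such sets.

For each $\mathcal J$ we define data $\omega_{\mathcal J}$. Put $j_0=p$ and $A_0=G$. Let $A_i$ be $G_{j_i}-G_{j_{i-1}}$, scaled to be standard Gaussian. Let $a_1,a_2,\dots$ be $c_{j_\ell},\ c_{j_{\ell-1}}-c_{j_\ell},\dots$, scaled in the same way. For suitable constants $\theta_i,\phi_i$, the matrices $M_i$ are $G$ and the $G_j$, $j\in\mathcal J$, and the vectors $v_i$ include the $c_j$, $j\in\mathcal J$.

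By (7) and (8), the probes are those of a program on $\omega_{\mathcal J}$ in which the column space of $X$ always contains $b$ and the method's current subspace.

The variables $A_1,\dots,A_\ell,a_1,\dots,a_\ell$ are independent standard Gaussians. Given them, $A_0$ has a density bounded independently of $p$ and $\mathcal J$, because it contains the independent term $r_0^2E_0$. So, on the set $I\le A_0\le3I$, the law of $\omega_{\mathcal J}$ is at most a constant times the standard Gaussian law. If $m\ge2$, Lemma 3 gives

$$\Pr\{\Omega_p,\ \eta(\omega_{\mathcal J})<r\text{ for some }\mathcal J\}\le Cp^\ell\Theta^{-p}.\tag{9}$$

(2) *Reduction to one stage.* Let $V_t$ be the span of the first $t$ probes, and let $d_t=\operatorname{dist}(y^*,V_t)$. Except with probability $O(r)$, we have $d_0=r^3\|u_p\|\ge r^4$. If $t_{p+1}<t_p+L$, then

$$d_L<2r_{p+1}<r^{4\nu+4}.$$

Divide the $L$ evaluations into $\nu$ consecutive stages of length at most $m$. If both inequalities hold, then some stage, running from $t$ to $\tilde t$, satisfies

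$$d_t>0,\qquad d_{\tilde t}\le r^4d_t .\tag{10}$$

For each fixed stage and each $\mathcal J$, we shall bound by $Cr$ the probability that the following all hold: $\Omega_p$, condition (10), the inclusion of the indices involved in $\mathcal J$, and, when $m\ge2$, $\eta(\omega_{\mathcal J})\ge r$. Together with (9), this proves the lemma.

(3) *Conditioning.* Condition on the seed and on all $E_j,u_j$ with $j<p$, assumed to satisfy $\Omega_{p-1}$. This fixes the run before the evaluation at time $t_p$.

When $I\le G\le3I$, the density of $b=r^3Gu_p$ given $E$ is at most $3^N$ times the Gaussian density with covariance $9r^6I$. At the cost of this factor, we may take $b$ independent of $E$. Condition on $b$ too.

By (6), the evaluations now depend on $E$ only through its products with the probes. Condition finally on these products for the first $t$ probes, and write $V=V_t$. The block $F=\Pi E\Pi$ is still standard Gaussian. The matrix $X$ at the start of the stage may be taken as fixed.

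Block elimination in $Gy^*=b$ gives $\Pi y^*=\Pi G^{-1}\Pi\,\hat b$, where the reduced right-hand side $\hat b\in V^\perp$ is fixed by the conditioning. Hence

$$\|\hat b\|/3\le d_t\le\|\hat b\|,$$

and we may assume $\hat b\neq0$.

(4) *An upper bound for a derivative.* Suppose $m\ge2$, and fix the type of the program in this stage. Let $Y(F,\pi)$ be a linear combination of the stage's probes. Here $\pi$ lists the parameters of the steps and the coefficients of the combination, at most $(7\sigma+1)m$ numbers in all. The $\theta_i,\phi_i$ retain their values from part (1).

If (10) holds, then $F$ lies in the set

$$\mathcal B=\{F:\ I<G<3I\ \text{ and }\ \|\Pi(y^*-Y(F,\pi))\|\le r^4\|\hat b\|\ \text{ for some }\pi\}.$$

Choose such a $\pi=\pi(F)$ semialgebraically. Let $\psi(F)=\Pi(y^*-Y(F,\pi(F)))$ on $\mathcal B$, and let $\psi=0$ elsewhere.

The conditioned quantities enter only as parameters of a semialgebraic family. Thus, on each coordinate line, each component of $\psi$ has at most $C$ monotone pieces. Since $\|\psi\|\le r^4\|\hat b\|$, integration along these lines gives

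$$\mathbb E\,\|D\psi(F)\|\le Cr^4\|\hat b\| .\tag{11}$$

(5) *A lower bound for the same derivative.* Almost every $F\in\mathcal B$ is an interior point at which $\pi$ is differentiable. Fix such a point, and put $a=\Pi y^*/d_t$. Let $W$ consist of the vectors in $V^\perp$ orthogonal to $y^*$ and to the probes of the program $\pi(F)$. It has codimension at most $m+1$ in $V^\perp$.

For $w\in W$, vary $F$ in the direction $H_w=wa'+aw'$. We have $H_wy^*=d_tw$, so the derivative of $y^*$ is $-r^2d_tG^{-1}w$. For each probe $y$ of the stage we have $H_wy=(a'y)w$.

Differentiate (5) with $\pi$ held fixed. The initial $X$, the vectors $v,\tilde v,e$, and the earlier Hessians do not vary. The variation of $G$ adds to the derivative of each $z$ a multiple of $w$, with a coefficient independent of $w$. The derivatives are therefore those produced by a formal program, applied to $w$. In particular, the derivative of $Y$ is $r^2d_tPw$ for a single polynomial $P\in\mathcal P$.

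Allowing $\pi$ to vary as well, we obtain

$$r^2d_t\,\Pi(G^{-1}+P)w=-D\psi[H_w]-\Pi\,\frac{\partial Y}{\partial\pi}\,D\pi[H_w],\qquad w\in W.\tag{12}$$

It follows that $\Pi(G^{-1}+P)\Pi$ is the sum of a matrix of norm at most $C\|D\psi\|/(r^2d_t)$ and a matrix of rank at most

$$(7\sigma+1)m+m+1\le n/4 .$$

On the event under consideration, $V$ is admissible in the definition of $\eta(\omega_{\mathcal J})$, and $\eta(\omega_{\mathcal J})\ge r$. Hence $\|D\psi\|\ge r^3\|\hat b\|/C$. By (11), this has probability at most $Cr$. Summing over the finitely many types gives the required bound.

(6) *The case $m=1$.* The only probe $y$ of the stage is fixed by the conditioning, so we take $Y=\pi y$ with one real parameter. Then (11) holds. Equation (12) holds with $P=0$ for all $w\in V^\perp$ orthogonal to $y^*$, and the rank term is at most $2$. Since $\Pi G^{-1}\Pi$ has at least $n\ge3$ singular values no smaller than $1/3$, the same conclusion follows. ∎

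*Proof of Theorem 2.* By Lemma 4 and the Borel–Cantelli lemma, almost surely on $\Omega$ there is a $p_0$ such that $t_p\ge(p-p_0)L$ for all $p\ge1$.

We have $\|x^*-c_{p-1}\|\le r_p$, so $\|x_t-x^*\|\ge r_p$ whenever $t<t_p$. Consequently,

$$\ln^+(1/\|x_t-x^*\|)\le\Theta^{\,t/L+p_0+1}\ln(1/r_0)$$

for all $t$. The upper limit in the theorem is therefore at most $\Theta^{N/L}$.

Since $m\ge n^2/(600\sigma N)$, we have $\nu\le600\sigma(\ln s)^2+1$. Also $N/L\le1+4/\ln s$. Hence

$$\Theta^{N/L}\le C_2s(\ln s)^2$$

with an absolute constant $C_2$. By Fubini's theorem, some fixed realization of $f$ has this property for almost every seed. ∎

**Conclusions.** Within the class of $s$-vector methods, $N$ evaluations can multiply the number of correct digits by $s^{1+o(1)}$, and in the worst case by no more. A bounded number of vectors gives a bounded value of $\rho^N$, however the coefficients are chosen. On the other hand, the efficiency of a full matrix is approached with $o(N^2)$ stored numbers, by an algorithm that is cyclic and free of line searches, as is that of [1].

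A factor $(\ln s)^3$ separates the two bounds on $\rho^N$. Theorem 2 applies to methods of the form defined above, and does not cover, for example, the updating of a sparse or diagonal preconditioner. Both theorems concern asymptotic order in exact arithmetic. In particular, the difference step in Eq. (2) was chosen for ease of proof and is far too small for ordinary floating point computation.

**Appendix I (Errors in the Difference Products).** The error in Eq. (2) is at most $C\delta\|v\|$. Regard the unit vectors $r$ met in a cycle as given inputs. The vectors $p$ are computed from them by at most $k_0=k_0(N)$ operations. Each is a sum, a product, a norm, a division by a number exceeding $\epsilon$, a product with $H$, or the solution of a system with $T$. Take $K=5^{k_0}+2$.

Compare this with a second computation which has the same inputs and takes the same branches, but uses exact products with $H$. For small $\epsilon$, we claim that after $i$ operations all numbers in both computations are at most $\epsilon^{-5^i}$ in size, and corresponding numbers differ by at most $\delta\epsilon^{-5^i}\le\epsilon^2$.

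Assume this up to operation $i$. The divisors in the second computation are then at least $\epsilon/2$, so it is well defined. By (1) of Lemma 1, its vectors $q_j$ are exactly orthonormal, and its matrix $T$ is at least $\mu I$. The matrix $T$ of the first computation is therefore at least $\mu I/2$.

The next operation gives numbers of size at most $C\epsilon^{-2\cdot5^i-2}$, differing by at most $\delta$ times this amount. This completes the induction.

In the second computation, every discarded remainder and every discarded vector $v$ has norm at most $2\epsilon$. If it was discarded because $Q$ already had $N$ columns, it is zero. Part (3) of Lemma 1 applies with $\tau=2\epsilon$, and gives $\|Hp-r\|\le C\epsilon$ for both computations.

**Appendix II (Semialgebraic Sets and Gaussian Matrices).** The following facts may be found in [17], [18].

(a) Sets and functions defined from polynomial inequalities by finitely many quantifiers are semialgebraic. Closure preserves dimension, and semialgebraic maps do not increase it. If every nonempty fiber of such a map has dimension at most $d$, the domain has dimension at most $d$ plus that of the image. Equality holds if all these fibers have dimension exactly $d$.

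(b) A semialgebraic function satisfies a nontrivial polynomial equation. Outside a set of measure zero, each point of its domain is an interior point at which it is differentiable.

(c) A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of functions of one variable, the domains can be divided into a uniformly bounded number of points and intervals on which the functions are continuous and monotone.

A standard Gaussian symmetric matrix $E$ is one that is standard Gaussian for the Frobenius inner product. Suppose vectors $y_1,\dots,y_t$ are chosen successively, each as a function of the earlier products $Ey_i$, and let $V$ be their span. Given all the products, $\Pi E\Pi$ is standard Gaussian among symmetric matrices that vanish on $V$ (compare [15]). This follows by induction on $t$, since each new product reveals one orthogonal component of the remaining Gaussian matrix, and the complementary component is independent of it.

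**References**

1. R. BASS, "A rank two algorithm for unconstrained minimization," *Math. Comp.*, v. 26, 1972, pp. 129–143.

2. J. NOCEDAL, "Updating quasi-Newton matrices with limited storage," *Math. Comp.*, v. 35, 1980, pp. 773–782.

3. A. BUCKLEY & A. LENIR, "QN-like variable storage conjugate gradients," *Math. Programming*, v. 27, 1983, pp. 155–175.

4. A. I. COHEN, "Rate of convergence of several conjugate gradient algorithms," *SIAM J. Numer. Anal.*, v. 9, 1972, pp. 248–259.

5. J. M. ORTEGA & W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

6. R. P. BRENT, "Some efficient algorithms for solving systems of nonlinear equations," *SIAM J. Numer. Anal.*, v. 10, 1973, pp. 327–344.

7. A. MARSDEN, V. SHARAN, A. SIDFORD & G. VALIANT, "Efficient convex optimization requires superlinear memory," *Proc. Conference on Learning Theory*, 2022.

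8. M. BLANCHARD, *Gradient Descent is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems*, arXiv:2404.06720, 2024.

9. M. MENART, A. NIKOLOV & O. SHAMIR, *Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory*, arXiv:2607.24827, 2026.

10. B. N. PARLETT, "A new look at the Lanczos algorithm for solving symmetric systems of linear equations," *Linear Algebra Appl.*, v. 29, 1980, pp. 323–346.

11. M. S. PATERSON & L. J. STOCKMEYER, "On the number of nonscalar multiplications necessary to evaluate polynomials," *SIAM J. Comput.*, v. 2, 1973, pp. 60–66.

12. W. EBERLY, M. GIESBRECHT, P. GIORGI, A. STORJOHANN & G. VILLARD, "Solving sparse rational linear systems," *Proc. ISSAC*, 2006.

13. P. SONNEVELD & M. B. VAN GIJZEN, "IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations," *SIAM J. Sci. Comput.*, v. 31, 2008, pp. 1035–1062.

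14. R. P. BRENT, S. WINOGRAD & P. WOLFE, "Optimal iterative processes for root-finding," *Numer. Math.*, v. 20, 1973, pp. 327–341.

15. M. SIMCHOWITZ, A. EL ALAOUI & B. RECHT, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. ACM Symposium on Theory of Computing*, 2018.

16. N. NISAN, "Lower bounds for non-commutative computation," *Proc. ACM Symposium on Theory of Computing*, 1991.

17. J. BOCHNAK, M. COSTE & M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

18. L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
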